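# Tight Welfare Bounds for Threshold Social Norms with Finite-State Trackers

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the Peer-to-Peer (P2P) protocols of Zhang and van der Schaar, a tracker condenses the $n$ uploads that a peer makes in a period into one bit. Because uploads can fail by accident, these protocols collapse when $n$ is large. We determine how far they can be improved when the bit is replaced by a register with a fixed number $w$ of states. We keep their threshold strategies and fix the error rate, the discount factor and the payoffs in the range where sharing is sustainable. Peers do not see their own errors during a period. The tracker may use the index of the current transaction and a secret random seed, neither of which counts toward $w$. With two states, a constant fraction of the welfare is always lost. For every $w\ge3$, the optimal fraction lost is
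$$\Theta\!\left(\frac1{(\log n)^{w-2}\log\log n}\right),$$
whatever the number of reputations. We also study public rules given by read-once AND/OR formulas of depth at most $w-1$, a class that contains the original rule. For $w\ge 3$, their optimal loss is $\Theta((\log\log n)^{d-1}/(\log n)^d)$, where $d=\lfloor (w-1)/2\rfloor$. Thus a factor of about $\log n$ costs one state with secret rules and two states with public formulas.

*Keywords*—Peer-to-Peer networks, social norms, service errors, finite memory, coin problem.

## I. INTRODUCTION

A P2P network works only if its members upload, and uploading is costly. In a large network two peers rarely meet twice, so the reward for an upload must come from third parties. Social norms [2][3] provide it by attaching a reputation to each peer and withholding service from peers whose reputation is low.

Zhang and van der Schaar [1] adapted social norms to multimedia sharing, where a peer keeps several connections open and takes part in $n$ transactions between two reputation updates. Their tracker therefore holds a second piece of state for each peer: a running record of the current period. This record is a single bit, the OR of the failure reports. If each upload fails with probability $\varepsilon$, a compliant peer is punished with probability $1-(1-\varepsilon)^n$. As a result, the number of connections must be capped [1, Proposition 1]. This raises the question of how much welfare a record of a given size can support.

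Earlier work on noisy monitoring does not restrict this record. Pooling signals is known to reduce the cost of incentives, both across time [4] and across markets [5], and rates of convergence are known as players become patient [6]. Binary ratings can approach the social optimum when users are patient and the recommended strategy is nonstationary [7]. Li and Yang [8] limit the number of performance categories, but not the memory used to compute a category.

Work on finite memory, in turn, mostly concerns sources without incentives [9][10]. The closest results are on the *coin problem*. A $w$-state machine with a clock, reading $n$ independent tosses, can detect a bias of order $(\log n)^{-(w-2)}$ and no smaller [11][12]. The impossibility extends to Santha–Vazirani sources [13]. A good coin test can nevertheless be a poor incentive scheme. A peer chooses *which* uploads to skip, and every set of uploads, even a single one, must carry a penalty proportional to its size.

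We obtain the following results for the threshold strategies of [1], with all parameters other than $n$ fixed as in Section II.

- *Limits of a finite register.* Every sustainable norm loses an $\Omega(1/((\log n)^{w-2}\log\log n))$ fraction of the welfare if $w\ge3$, and a constant fraction if $w=2$. The proof adapts the collision argument of Brody and Verbin [11] and Steinberger [12] to small probabilities.

- *An optimal protocol.* For $w\ge 3$, a tracker with a secret seed attains this bound. The building blocks are AND/OR amplifiers in the style of [14][11]. The new step is to run them at several time scales, so that every way of concentrating refusals is penalized at some scale.

- *Public formulas.* If the tracker must evaluate a publicly known read-once AND/OR formula of depth at most $w-1$, the optimal exponent falls from $w-2$ to $\lfloor (w-1)/2\rfloor$. Three states still remove the cap on connections.

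Section II gives the model. Section III determines the optimal loss, and Section IV treats public formulas. Section V illustrates the designs, Section VI discusses extensions, and Section VII concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

### A. Network and transactions

As in [1], there is a continuum of peers and time is divided into periods. Each peer holds a reputation $\theta$ from a finite set, and each reputation is either *active* or *inactive*. Under a threshold strategy, active peers serve one another, while inactive peers neither upload nor download. Refused requests are redirected. An active peer therefore makes $n$ downloads and receives $n$ upload requests per period ($n=\lambda b$ in the notation of [1]).

An attempted upload costs the server $c>0$. It fails independently with probability $\varepsilon\in(0,1)$, and otherwise gives the client a benefit $r$. The client in transaction $t\in[n]=\{1,\dots,n\}$ truthfully reports $e_t=1$ if no chunk arrived and $e_t=0$ otherwise. A peer knows the order of its transactions, but does not observe its own errors during the period.

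### B. The tracker's register

At the start of each period the tracker draws a fresh secret seed $z$. For each active peer it keeps a hidden register $x\in\{1,\dots,w\}$, which is reset and then updated by
$$x:=\phi_t(x,e_t;\theta,z),\qquad t=1,\dots,n.$$
The maps $\phi_t$ are arbitrary. The rule of [1] is $x:=x\vee e_t$, with $w=2$.

We count only the register, since it is the only state that depends on the peer's reports in this period. The index $t$ can be read from a clock common to all peers. We take seeds to be independent across peers, but one shared seed would give each peer the same incentives and expected utility.

### C. Social norms

A social norm consists of the reputation set, its active subset, the register rule, and a reputation scheme. The scheme draws an active peer's next reputation $\theta'$ from a distribution that depends on $\theta$, $z$ and the final value of $x$. An inactive peer's next reputation is drawn from a distribution that depends only on $\theta$. Uploads that the strategy does not prescribe are not recorded, so they are never profitable.

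### D. Utilities

Let $g=(1-\varepsilon)r-c$. A compliant peer earns $ng$ in an active period and $0$ in an inactive one. With discount factor $\delta\in(0,1)$, its overall utility $v(\theta)$ lies between $0$ and $v^*=ng/(1-\delta)$.

Let $\eta$ be a stationary distribution of reputations under compliance, and let $\mu$ be its active mass. The social utility is $ng\mu$, so the *welfare loss* relative to full sharing is $\ell=1-\mu$.

Throughout we assume
$$c<\delta(1-\varepsilon)r,\qquad\text{so that}\qquad \beta_0:=\frac{c(1-\delta)}{\delta g}\in(0,1).\tag{1}$$
Asymptotic statements refer to $n\to\infty$, with constants that may depend on $w,\varepsilon,\delta,r,c$.

## III. OPTIMAL DESIGN OF FINITE-STATE PROTOCOLS

### A. Sustainability and the design problem

Within a period a peer learns nothing about its errors or the seed. A one-period deviation is therefore a set $S\subseteq[n]$ of skipped uploads. By the one-shot deviation principle, these are the only deviations that need to be checked.

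*Definition 1 (Sustainable norm).* A norm is sustainable if, for every active $\theta$ and every $S\subseteq[n]$,
$$c|S|\le\delta\big(\mathbb E[v(\theta')\mid\theta,\emptyset]-\mathbb E[v(\theta')\mid\theta,S]\big).\tag{2}$$

Let $\ell_w(n)$ be the infimum of the loss over sustainable norms with $w$-state registers and their stationary distributions. The number of reputations is unrestricted.

### B. From social norms to tests

*Definition 2 (Test).* A $w$-state test is a register rule together with a probability of raising an alarm, which depends on the final state and the seed. Let $F(S)$ be the overall probability of an alarm when $S$ is skipped. The *false alarm probability* is $F(\emptyset)$. The test has *slope* $\beta$ if
$$F(S)\ge F(\emptyset)+\beta|S|/n\qquad\text{for all }S\subseteq[n].$$

**Lemma 1.** (1) A sustainable norm with loss $\ell<1$ yields a test with slope $\beta_0$ and $F(\emptyset)\le\ell/(1-\ell)$. The test uses the register rule of one active reputation.

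(2) For every $\beta>\beta_0$ there are constants $h$ and $\alpha_0>0$, independent of $n$, such that a test with slope $\beta$ and $F(\emptyset)=\alpha\le\alpha_0$ yields a sustainable norm with the same register rule and loss at most $h\alpha$.

*Proof*: (1) Put $D(\theta)=1-v(\theta)/v^*\in[0,1]$. By stationarity the $\eta$-mean of $v$ is $\mu v^*$, so the mean of $D$ is $\ell$. For active $\theta$, raise an alarm with probability $\mathbb E[D(\theta')\mid\theta,x,z]$. By (2), this test $F_\theta$ has slope $\beta_0$. Stationarity also gives $\sum_{\theta\text{ active}}\eta(\theta)F_\theta(\emptyset)\le\ell$. Hence $F_\theta(\emptyset)\le\ell/\mu$ for some active $\theta$.

(2) Choose $h$ with $\beta(1-\delta^h)>\beta_0$, and use the scheme of [1] on reputations $0,\dots,h$. Only $h$ is active, an alarm resets the reputation to $0$, and inactive reputations rise by one per period. Then
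$$v(0)=\delta^hv(h),\qquad v(h)=\frac{ng}{1-\delta+\delta\alpha(1-\delta^h)},\qquad \mu=\frac1{1+h\alpha}.$$
Condition (2) holds if $\delta\beta(1-\delta^h)v(h)/n\ge c$. As $\alpha\to0$, the left side tends to $c\beta(1-\delta^h)/\beta_0>c$. ■

No test has slope $1$ or more, because $F(\emptyset)\ge\varepsilon^nF([n])$. Hence, when $g>0$, assumption (1) is necessary for any sharing in this model.

Our constructions use *read-once formulas*: trees of AND and OR gates whose leaves are distinct reports, in order of arrival. The following fact is standard.

**Lemma 2.** For $w\ge 2$, a read-once formula of depth at most $w-1$ can be evaluated with $w$ states.

*Proof*: After $t<n$ reports, the gates with both read and unread leaves lie on one path, so there are at most $w-1$ of them. Call such a gate settled if it is an AND with a fully read child of value $0$, or an OR with a fully read child of value $1$. The highest settled gate, or the absence of one, determines the formula as a function of the unread reports. There are thus at most $w$ such residual functions, and the register stores the current one. At the end it stores the formula's value. ■

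### C. The optimal welfare loss

We first bound the performance of every design.

**Proposition 1.** $\ell_2(n)=\Omega(1)$, and for every fixed $w\ge3$,
$$\ell_w(n)=\Omega\!\left(\frac1{(\log n)^{w-2}\log\log n}\right).$$

*Proof*: See Appendix A. ■

Proposition 1 shows that no one-bit record gives a vanishing loss, however it is updated and however many reputations are used. The proof needs just one deviation, in which the peer skips each upload independently with a small probability. A protocol must deter all $2^n-1$ deviations. The next result shows that this costs only a constant factor.

**Proposition 2.** Fix $w\ge3$ and $\beta\in(0,1)$. For all large $n$ there is a $w$-state test with slope $\beta$ and false alarm probability $O(1/((\log n)^{w-2}\log\log n))$. Consequently, under (1),
$$\ell_w(n)=\Theta\!\left(\frac1{(\log n)^{w-2}\log\log n}\right).$$

*Proof*: See Appendix B. ■

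By Lemma 1, this order is attained with the reputation scheme of [1] and a punishment length that does not grow with $n$. Only the register rule has to change.

## IV. PROTOCOL DESIGNS WITH PUBLIC FORMULAS

The test of Proposition 2 evaluates a secretly chosen formula. A designer may prefer a published rule, so that each alarm can be checked against the reports.

*Definition 3 (Public formula norm).* A norm is a public formula norm if, for each active $\theta$, the register evaluates a fixed read-once formula of depth at most $w-1$ on all $n$ reports, and the distribution of $\theta'$ depends only on $\theta$ and the formula's value.

The rule of [1] is the formula with a single OR gate. Requiring all $n$ reports loses nothing, since an ignored upload could be skipped for free. Let $\ell_w^{\mathrm{pub}}(n)$ be the optimal loss among sustainable norms in this class.

**Proposition 3.** Fix $w\ge3$ and let $d=\lfloor (w-1)/2\rfloor$. Under (1),
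$$\ell_w^{\mathrm{pub}}(n)=\Theta\!\left(\frac{(\log\log n)^{d-1}}{(\log n)^d}\right).$$

*Proof*: See Appendix C. ■

Against independent skipping, both kinds of gate can amplify a small change in the failure rate. A peer who knows the formula can instead place all its refusals below one child of an OR gate. It then takes a pair of layers to gain a factor of about $\log n$. In particular, depth three is no better than depth two, up to a constant factor.

## V. ILLUSTRATIVE EXAMPLES

Divide the period into $m$ blocks of $k$ transactions. The following two rules each use three states.

*(1) Punish if some block fails completely.* This is the tribes function of [15], and it repeats the all-failures test of [4] in each block. Every additional refusal in a block multiplies the probability that the block fails by $1/\varepsilon$. With $k$ near $\log_{1/\varepsilon}n$, the rule has constant slope and false alarm probability $\Theta(1/\log n)$. This is the case $d=1$ of Proposition 3.

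*(2) Punish unless some block succeeds completely.* Let $p=(1-\varepsilon)^k$ be small. The false alarm probability is $\alpha=(1-p)^m$. One refusal multiplies the alarm probability by $1/(1-p)$, but so does refusing a whole block. The slope is therefore at most $\alpha mp/(1-p)=O(\alpha\log(1/\alpha))$, which vanishes with $\alpha$.

The second rule cannot give a vanishing loss when it is public. Yet, applied to a secret sparse sample, it is the main component of the optimal three-state protocol. The other components protect it against concentrated refusals.

## VI. POSSIBLE EXTENSIONS AND FUTURE RESEARCH

### A. Other social strategies

The lower bound also holds for arbitrary strategies under the uniform matching of [3]. Suppose every peer meets $n$ independent random clients and $n$ independent random servers per period. The strategy is any function of the two reputations, and refused requests are lost. Every peer has a register, which may also read the client's reputation. The loss is now the fraction of requests that the strategy refuses.

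**Proposition 4.** The bounds of Proposition 1 hold for every sustainable norm in this model.

*Proof*: See Appendix A. ■

Neither result covers strategies that redirect requests so that active peers carry unequal loads, as in [1, Section III.E].

### B. Other registers

The lower bound of Proposition 3 is proved only for formulas. For arbitrary $w$-state rules without a secret seed, our results place the exponent of $\log n$ between $\lfloor (w-1)/2\rfloor$ and $w-2$. We leave its value open for $w\ge4$. We also leave open the case in which $w$ grows with $n$, where the coin problem has a sharp threshold [16].

## VII. CONCLUSIONS

The cap on connections in [1] comes from the way reports are combined within a period. For threshold strategies and errors that are hidden from the server, three register states are necessary and sufficient for the loss to vanish as the number of transactions grows. With a secret seed, each further state reduces the optimal loss by a factor of order $\log n$. Public formulas need two further layers for a comparable gain.

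## APPENDIX A

We need a multiplicative form of the coin theorem, since the false alarm probability is small. The induction follows [11][12]. Related first-order bounds proportional to the acceptance probability appear in [17]. Matrix inequalities below are entrywise.

**Lemma 3.** For each $w\ge2$ there are constants $\nu_w\in(0,1/2]$ and $C_w$ with the following property. Let $0<\zeta\le1/e$ and $m\le n$. Let $M_t,M'_t$, $t\le m$, be $w\times w$ stochastic matrices with
$$|M'_t-M_t|\le\nu M_t,\qquad \nu\le\frac{\nu_w}{\ln(1/\zeta)\,\ln^{w-2}(n/\zeta)}.$$
Then, for every distribution $\pi$ and every $f\in[0,1]^w$,
$$\pi M'_1\cdots M'_mf\le C_w(\pi M_1\cdots M_mf+\zeta).$$

*Proof*: Put $\gamma=1/(4w)$. We first write each pair $M,M'$ as
$$\begin{aligned}M&=(1-\rho)G+\rho\gamma H+\rho(1-\gamma)R,\\ M'&=(1-\rho)G+\rho\gamma H+\rho(1-\gamma)R'.\end{aligned}\tag{3}$$
Here $G$ and $H$ are deterministic maps, $H$ is not injective, and $R,R'$ are stochastic with $|R'-R|\le2\nu R$.

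Let $G$ send $i$ to a column $G(i)$ holding a largest entry of row $i$. Set
$$\rho=\min\{1,\ 2\max_i(1-M_{i,G(i)})\}.$$
If $\rho=0$, then $M=M'=G$. Otherwise let $N=(M-(1-\rho)G)/\rho$, and define $N'$ likewise.

We claim that $|N'-N|\le\nu N$ and that some row of $N$ has all entries at most $1/2$. This is immediate if $\rho=1$. If $\rho<1$, then $N_{i,G(i)}\ge1/2$ for all $i$, with equality for some $i$. The other entries are only rescaled, so they keep their relative error. Since rows sum to one, entry $(i,G(i))$ changes by at most $\nu(1-N_{i,G(i)})\le\nu N_{i,G(i)}$. This proves the claim.

Thus every row of $N$ has an entry of at least $1/(2w)$, and some row has two. Two maps that differ at exactly one point cannot both be bijections. So there is a non-injective $H$ with $N\ge2\gamma H$. Then $N-\gamma H\ge N/2$, and $R=(N-\gamma H)/(1-\gamma)$ and $R'=(N'-\gamma H)/(1-\gamma)$ give (3).

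Using the weights in (3), independently label each step *neutral* ($G$), *collapsing* ($H$) or *live* ($R$ or $R'$). The labels have the same law in both chains. Two facts follow.

- Reading from a fixed step in a fixed direction, the probability of meeting $k$ live steps before any collapsing step is at most $(1-\gamma)^k\le e^{-k/(4w)}$.
- Given the labels, a product of steps of which at most $k$ are live has relative error at most $4k\nu$, provided $4k\nu\le1$.

For $w=2$, take $k=\lceil8\ln(1/\zeta)\rceil$ and $\nu_2=1/36$. A collapsing step sends both chains to the same state. Except with probability $\zeta$, fewer than $k$ live steps follow the last collapsing step, or the start if there is none. Given such labels, the primed expectation is at most twice the unprimed one. So $C_2=2$ works.

For $w\ge3$, take $k=\lceil4w\ln(n/\zeta)\rceil$ and $\nu_w=\nu_{w-1}/(20w)$. Cut the sequence after every collapsing step. By a union bound, except with probability $\zeta$, every piece has fewer than $k$ live steps. Fix such labels.

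Replacing the first and last primed pieces by their unprimed versions costs a factor of at most $4$. At each cut, the state lies in a fixed set of $w-1$ states. The remaining pieces are therefore $(w-1)\times(w-1)$ stochastic matrices with relative error at most
$$4k\nu\le\frac{\nu_{w-1}}{\ln(1/\zeta)\ln^{w-3}(n/\zeta)}.$$
Apply the induction hypothesis and average over the labels. This gives the lemma with $C_w=4C_{w-1}+1$. ■

### PROOF OF PROPOSITION 1

We may assume $\ell\le1/2$. Lemma 1 gives a test with slope $\beta_0$ and $F(\emptyset)\le2\ell$. Let the peer skip each upload independently with probability
$$s=\frac{\varepsilon\nu_w}{\ln(1/\zeta)\ln^{w-2}(n/\zeta)}.$$

Fix the seed. Let $M_t$ and $A_t$ be the register's transition matrices under compliance and under refusal. A service error looks like a refusal, so $A_t\le M_t/\varepsilon$. The deviation has matrices $M'_t=(1-s)M_t+sA_t$, which satisfy $|M'_t-M_t|\le(s/\varepsilon)M_t$. Applying Lemma 3 and averaging over the seed gives
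$$\beta_0s\le\mathbb EF(S)\le C_w(2\ell+\zeta).$$

For $w\ge3$, take $\zeta=(\ln n)^{-w}$. Then $s$ has the order claimed and $\zeta=o(s)$. For $w=2$, take a constant $\zeta$ so small that $C_2\zeta\le\beta_0s/2$. In both cases $\ell=\Omega(s)$. ■

### PROOF OF PROPOSITION 4

Let $a_\theta$ be the probability that a $\theta$-server is told to refuse, and $b_\theta$ the probability that a $\theta$-client is refused. Both have stationary mean $\ell$. The one-period utility differs from $ng$ by at most $n(rb_\theta+ca_\theta)$. Hence
$$D(\theta)=\frac{(1-\delta)\,|v(\theta)-v^*|}{n(r+c)}$$
lies in $[0,1]$ and has stationary mean at most $\ell$.

Skipping each prescribed upload with probability $s$ saves $csn(1-a_\theta)$. It costs at most $O(n)\,(\mathbb E_\theta D(\theta')+\mathbb E'_\theta D(\theta'))$, where the prime denotes the deviation. After averaging over the client's reputation, we still have $A_t\le M_t/\varepsilon$. Lemma 3 and sustainability therefore give
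$$s(1-a_\theta)=O(\mathbb E_\theta D(\theta')+\zeta).$$
Averaging over $\theta$ yields $s(1-\ell)=O(\ell+\zeta)$. Choose $s$ and $\zeta$ as before. ■

## APPENDIX B

### PROOF OF PROPOSITION 2

Let $\Lambda$ be a large parameter and $T=\ln\Lambda$. Constants may depend on $w,\varepsilon,\beta$. For a vector $y$ with entries in $[0,1]$, let $\bar y$ be its mean. Let $P_y$ be the law of independent bits in which bit $i$ equals $1$ with probability $\varepsilon+(1-\varepsilon)y_i$.

*Step 1: Rare events.* Let $E_1$ be either the event that $k$ bits all equal $1$, or the event that they all equal $0$. Let $E_{j+1}$ be the event that none of $m_j$ copies of $E_j$, on consecutive disjoint sets of bits, occurs. Choose $k$ and each $m_j$ as small as possible subject to $p_j:=P_0(E_j)\le e^{-\Lambda}$ for all $j$.

For fixed $j$, we have $p_j=\Theta(e^{-\Lambda})$ and $m_jp_j=\Theta(\Lambda)$, and $E_j$ uses $e^{O(\Lambda)}$ bits. The events are alternately increasing and decreasing in the bits. By the choice of $E_1$, we can give $E_{w-2}$ either direction.

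We claim that there are constants $a_1\ge a_2\ge\dots>0$ such that
$$\Delta_j(y):=\left|\ln\frac{P_y(E_j)}{p_j}\right|=\Theta(\Lambda^j\bar y)\quad\text{whenever }\max_i y_i\le a_j\Lambda^{1-j}.\tag{4}$$
For $j=1$, the quantity $\Delta_1$ is either $\sum_i\ln(1+(1-\varepsilon)y_i/\varepsilon)$ or $-\sum_i\ln(1-y_i)$. Since $k=\Theta(\Lambda)$, (4) holds with $a_1=1/2$.

Assume (4) for $j$. Choose $a_{j+1}$ so small that $\max_i y_i\le a_{j+1}\Lambda^{-j}$ forces $\Delta_j\le1$ in every copy of $E_j$. For $\Delta\le1$,
$$\left|\ln\frac{1-p_je^{\pm\Delta}}{1-p_j}\right|=\Theta(p_j\Delta).$$
By monotonicity the sign is the same in all copies. Thus, for any number $m$ of copies,
$$\left|\ln\frac{P_y(\text{no copy occurs})}{P_0(\text{no copy occurs})}\right|=\Theta(mp_j\Lambda^j\bar y).\tag{5}$$
Taking $m=m_j$ proves (4) for $j+1$.

*Step 2: Two formulas.* Put
$$s_0=a_{w-1}\Lambda^{-(w-2)},\qquad \alpha=Ks_0/T,$$
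where the constant $K$ is chosen in Step 3. For large $\Lambda$ we have $\ln(1/\alpha)\ge T$.

Let $A$ be the event that none of $m$ copies of the decreasing $E_{w-2}$ occurs, where $m$ is least with $P_0(A)\le\alpha$. Then $P_0(A)\ge\alpha/2$ and $mp_{w-2}\ge T/2$.

Let $B$ be the event that at least one of $\lfloor\Lambda^{-w}/p_{w-2}\rfloor$ copies of the increasing $E_{w-2}$ occurs, with $p_{w-2}$ now referring to that event. Then $P_0(B)\le\Lambda^{-w}\le\alpha$.

There is a constant $\xi>0$, independent of $K$, such that
$$P_y(A)\ge P_0(A)\,e^{\xi T\bar y/s_0}\qquad\text{if }\max_i y_i\le s_0,\tag{6}$$
$$P_y(B)\ge1-\exp\!\big(-\tfrac12\Lambda^{-w}e^{\xi\bar y/s_0}\big)\qquad\text{if }\max_i y_i\le\Lambda s_0.\tag{7}$$
Inequality (6) follows from (5). For (7), apply (4) to each copy and bound the sum of the copies' probabilities from below by Jensen's inequality.

By De Morgan's laws, $A$ and $B$ are read-once AND/OR formulas of depth $w-1$ in the bits. Each has $e^{O(\Lambda)}$ inputs.

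*Step 3: One formula for each range of densities.* Let $J=2w$ and define
$$s_j=s_0T^{j/2}\ \ (1\le j\le4),\qquad s_j=s_4\Lambda^{(j-4)/2}\ \ (5\le j<J),\qquad s_J=1.$$
Then $s_{J-1}=a_{w-1}T^2/\sqrt\Lambda=o(1)$. For large $\Lambda$, we have $s_j/s_{j-1}\le\sqrt\Lambda$ for all $5\le j\le J$.

For $j\le4$, let $\Phi_j=A$ and $q_j=s_0/s_j$. For $j\ge5$, let $\Phi_j=B$ and $q_j=\min\{1,\Lambda s_0/s_j\}$. Assign the weights
$$\omega_J=\frac{1+\beta}2,\qquad \omega_0=\dots=\omega_{J-1}=\omega:=\frac{1-\beta}{2J},$$
which sum to one. Set $K=2/(\omega\xi)$ and $s_{-1}=0$.

We claim that, for large $\Lambda$ and every $0\le j\le J$,
$$\omega_j\big(P_{q_jy}(\Phi_j)-P_0(\Phi_j)\big)\ge\beta\bar y\quad\text{whenever }\max_i y_i\le s_j\text{ and }\bar y\ge s_{j-1}.\tag{8}$$
The choice of $q_j$ ensures that (6) or (7) applies to $q_jy$. There are three cases.

- If $j=0$, the left side is at least $\omega(\alpha/2)\,\xi T\bar y/s_0=\bar y$.

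- If $1\le j\le4$, then $q_j\bar y/s_0\ge T^{-1/2}$. The left side is at least $s_0(e^{\xi\sqrt T}-1)/(\xi T)$. For large $\Lambda$, this exceeds $s_0T^2\ge\bar y$.

- If $j\ge5$, then $q_j\bar y/s_0\ge\min\{T^2,\sqrt\Lambda\}=T^2$. Since $\Lambda^{-w}e^{\xi T^2}\to\infty$, the left side is $\omega_j(1-o(1))$. This suffices for $j<J$ because $\bar y=o(1)$, and for $j=J$ because $\omega_J>\beta$.

*Step 4: The test.* Let $N_j$ be the number of inputs of $\Phi_j$, and let $N=\prod_{j=0}^JN_j=e^{O(\Lambda)}$. Suppose first that $n=N$. Identify the transactions, in order, with the leaves of a tree in which every node of depth $j$ has $N_j$ children.

The seed selects an index $j$ with probability $\omega_j$ and a uniformly random node of depth $j$. It then selects an independent uniformly random leaf below each child of that node. Each selected report is kept independently with probability $q_j$. Otherwise it is replaced by an independent Bernoulli($\varepsilon$) bit from the seed. The test raises an alarm if these $N_j$ bits satisfy $\Phi_j$.

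By Lemma 2 the test uses $w$ states. Its false alarm probability is at most $\alpha$.

Let $F_j$ be the alarm probability given $j$. It is nondecreasing in the skipped set. Define the *density* of a set at a node as the fraction of the node's leaves that lie in the set. Given $j$ and the selected node, the inputs have law $P_{q_jy}$, where $y$ lists the densities of the skipped set at the node's children.

*Step 5: Decomposing a deviation.* We split an arbitrary $S$ by a stopping rule of Calderón–Zygmund type, working up from the leaves. Put $R_J=S$. For $j=J,\dots,1$, let $S_j$ be the part of $R_j$ below those nodes of depth $j$ at which $R_j$ has density greater than $s_{j-1}$, and put $R_{j-1}=R_j\setminus S_j$. Finally put $S_0=R_0$.

The sets $S_j$ partition $S$. By construction, $R_j$ has density at most $s_j$ at every node of depth $j+1$. So at each node of depth $j$, the vector of child densities of $S_j$ is either zero or satisfies the conditions of (8). Averaging over these nodes gives
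$$\omega_j\big(F_j(S)-F_j(\emptyset)\big)\ge\omega_j\big(F_j(S_j)-F_j(\emptyset)\big)\ge\beta|S_j|/N.$$
Summing over $j$ shows that the test has slope $\beta$.

*Step 6: General $n$.* Take $\Lambda$ to be a small constant multiple of $\ln n$, so that $N\le n$. Run the test on a secret, uniformly random set of $N$ transactions. The expected fraction of them that lie in $S$ is $|S|/n$, so the slope is still $\beta$. The false alarm probability is at most $\alpha=O(\Lambda^{-(w-2)}/\ln\Lambda)$, as claimed.

Choosing $\beta\in(\beta_0,1)$ and applying Lemma 1 and Proposition 1 gives the order of $\ell_w(n)$. ■

## APPENDIX C

### PROOF OF PROPOSITION 3: LOWER BOUND

For a subformula $u$ with $n_u$ leaves, let $P_u(S)$ be the probability that it has value $1$ when $S$ is skipped. Put $p_u=P_u(\emptyset)$ and $t_u=\ln(1/p_u)$. Define
$$\Gamma_u=\min_{S\ne\emptyset}\frac{n_u}{|S|}\left(\frac{P_u(S)}{p_u}-1\right),$$
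where $S$ ranges over sets of leaves of $u$. We omit the subscript for the root.

Assume $\ell\le1/2$. The test from Lemma 1 has the form $F(S)=f_0+(f_1-f_0)P(S)$ with $0\le f_0<f_1\le1$. Its slope is $\beta_0$, so $(f_1-f_0)p\,\Gamma\ge\beta_0$. Therefore
$$2\ell\ge F(\emptyset)\ge\beta_0/\Gamma,\qquad p\ge\beta_0/\Gamma.\tag{9}$$
It remains to bound $\Gamma$.

Let $u$ be a gate with children indexed by $i$. If $S$ lies below child $i$, then
$$P_u(S)/p_u-1=\psi_i\,\big(P_i(S)/p_i-1\big).$$
For an AND gate, $\psi_i=1$. For an OR gate, $\psi_i=p_i\prod_{i'\ne i}(1-p_{i'})/p_u$, so $\sum_i\psi_i\le1$ and $\psi_i\le p_i/p_u$. Taking $S$ to attain $\Gamma_i$ gives $\Gamma_un_i/n_u\le\psi_i\Gamma_i$. Summing over $i$,
$$\Gamma_u\le\sum_i\psi_i\Gamma_i.\tag{10}$$

Skipping all leaves of $u$ gives $\Gamma_u\le e^{t_u}-1$. By convexity of $e^t-1$ on $[0,\ln(1+M)]$, it follows that for every $M>0$,
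$$\Gamma_u\le M\quad\Longrightarrow\quad\Gamma_u\le\frac{M}{\ln(1+M)}\,t_u.\tag{11}$$

The formula has depth at most $2d+1$. Merge adjacent gates of equal type, and insert gates with one child where necessary. We may then assume that there are $2d+2$ alternating layers, with AND at the top and OR at the bottom. We prove bounds of the form $\Gamma_u\le Qt_u$, with $Q\ge1$, layer by layer. Put $\Lambda=\ln(n+1)$.

- *Bottom OR layer.* Each leaf has $\Gamma_i=(1-\varepsilon)/\varepsilon$. By (10) and (11), the bound holds with a constant $Q$.

- *AND layers.* Here $t_u=\sum_it_i$, so (10) preserves $Q$.

- *Other OR layers.* Here $t_i\le t_u+\ln(1/\psi_i)$. Also $\sum_i\psi_i\ln(1/\psi_i)\le\Lambda$, since this sum is at most the entropy of a distribution on $n+1$ points. Thus (10) gives $\Gamma_u\le Q(t_u+\Lambda)$. If $t_u\ge\Lambda$, this is at most $2Qt_u$. Otherwise apply (11) with $M=2Q\Lambda$. In both cases the bound holds with $2Q\Lambda/\ln\Lambda$ in place of $Q$.

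There are $d$ layers of the last kind. At the root we therefore have $Q=O((\Lambda/\ln\Lambda)^d)$, and (9) gives $\Gamma\le Q\ln(\Gamma/\beta_0)$. Hence
$$\Gamma=O(Q\ln Q)=O\big(\Lambda^d/(\ln\Lambda)^{d-1}\big).$$
The lower bound follows from (9). ■

### PROOF OF PROPOSITION 3: UPPER BOUND

Fix $\beta\in(\beta_0,1)$ and a constant $K$ with $1-e^{-K}>\beta$. We show by induction on $d$ that, for all large $n$, there is a formula of depth $2d$ with slope $\beta$ and false alarm probability $\Theta((\ln\ln n)^{d-1}/(\ln n)^d)$. Since $2d\le w-1$, Lemmas 1 and 2 then complete the proof.

Say that a formula has *gain* $\gamma$ if $P(S)\ge P(\emptyset)(1+\gamma|S|)$ for all $S$. A single report has gain $\gamma$ for every $\gamma\le(1-\varepsilon)/\varepsilon$. An AND of formulas with gain $\gamma$ on disjoint inputs also has gain $\gamma$.

We choose parameters as follows.

- If $d=1$, let $\gamma=(1-\varepsilon)/\varepsilon$, $k=n_1=0$ and $p=1$.

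- If $d\ge2$, take the formula for $d-1$ on $n_1=\lfloor n^{1/3}\rfloor$ inputs, and let $p$ be its false alarm probability. It has gain $\gamma=\beta/(pn_1)=o(1)$. Let
$$k=\left\lfloor\frac{\ln n}{2\ln(1/p)}\right\rfloor=\Theta\!\left(\frac{\ln n}{\ln\ln n}\right).$$

Put $p_*=K/(\gamma n)$, and let $j$ be the largest integer with $p^k\varepsilon^{j+1}\ge p_*$. For $d=1$ we have $j=\Theta(\ln n)$. For $d\ge2$ we have $p^k\ge n^{-1/2}$ and $p_*=n^{-2/3+o(1)}$, so again $j=\Theta(\ln n)$.

A *block* is the AND of $k$ copies of the smaller formula and $j$ single reports. It has $n_2=kn_1+j=o(\sqrt n)$ inputs. Form $\lfloor n/n_2\rfloor$ blocks. Fewer than $n_2$ inputs remain, so we can use them all by giving one extra report to each of that many blocks. Every block has gain $\gamma$, and under compliance block $i$ has value $1$ with probability $p_i\in[p_*,p_*/\varepsilon^2]$.

Our formula is the OR of the blocks, placed consecutively. Its false alarm probability is
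$$P(\emptyset)=\Theta\!\left(\frac{np_*}{n_2}\right)=\Theta\!\left(\frac1{\gamma n_2}\right).$$
This is $\Theta(1/\ln n)$ for $d=1$ and $\Theta(p/k)$ for $d\ge2$, as required.

Finally, let $S_i$ be the part of $S$ in block $i$. Then
$$1-P(S)\le\prod_i\big(1-p_i-p_i\gamma|S_i|\big)\le\prod_i(1-p_i)e^{-p_i\gamma|S_i|}\le(1-P(\emptyset))\,e^{-K|S|/n}.$$
By concavity of $y\mapsto1-e^{-Ky}$, for large $n$,
$$P(S)-P(\emptyset)\ge(1-P(\emptyset))(1-e^{-K})\frac{|S|}n\ge\beta\frac{|S|}n.\qquad■$$

## REFERENCES

[1] Y. Zhang and M. van der Schaar, "Peer-to-peer multimedia sharing based on social norms," arXiv:1102.1503, 2011.

[2] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, vol. 59, 1992.

[3] Y. Zhang, J. Park, and M. van der Schaar, "Social norms for online communities," arXiv:1101.0272.

[4] D. Abreu, P. Milgrom, and D. Pearce, "Information and timing in repeated partnerships," *Econometrica*, vol. 59, 1991.

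[5] H. Matsushima, "Multimarket contact, imperfect monitoring, and implicit collusion," *Journal of Economic Theory*, vol. 98, 2001.

[6] T. Sugaya and A. Wolitzky, "Non-recursive dynamic incentives: A rate of convergence approach," *Theoretical Economics*, 2025.

[7] Y. Xiao and M. van der Schaar, "Socially-optimal design of service exchange platforms with imperfect monitoring," arXiv:1310.2323.

[8] A. Li and M. Yang, "Optimal incentive contract with endogenous monitoring technology," arXiv:1810.11471.

[9] T. M. Cover, "Hypothesis testing with finite statistics," *Annals of Mathematical Statistics*, vol. 40, 1969.

[10] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[11] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," *Proc. FOCS*, 2010.

[12] J. Steinberger, "The distinguishability of product distributions by read-once branching programs," *Proc. CCC*, 2013.

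[13] G. Cohen, A. Ganor, and R. Raz, "Two sides of the coin problem," *Proc. APPROX/RANDOM*, 2014.

[14] K. Amano, "Bounds on the size of small depth circuits for approximating majority," *Proc. ICALP*, 2009.

[15] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," *Proc. FOCS*, 1985.

[16] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," *Proc. FOCS*, 2021.

[17] E. Chattopadhyay, P. Hatami, O. Reingold, and A. Tal, "Improved pseudorandomness for unordered branching programs through local monotonicity," *Proc. STOC*, 2018.
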